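\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption}{A1}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\nset}{\mathbb{N}}
\newcommand{\mss}{\mathsf{S}}
\newcommand{\msa}{\mathsf{A}}
\newcommand{\msb}{\mathsf{B}}
\newcommand{\msn}{\mathsf{N}}
\newcommand{\msx}{\mathsf{X}}
\newcommand{\Pm}{\mathscr{P}}
\DeclareMathOperator{\argmin}{argmin}

\title{A Short Proof of the Convergence of\\
Multi-Marginal Iterative Proportional Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

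\begin{document}
\maketitle

\begin{abstract}
Multi-marginal Iterative Proportional Fitting (mIPF) approximates a Schr\"odinger
bridge by enforcing its marginal constraints one at a time. Noble, De Bortoli,
Doucet and Durmus gave a convergence theorem for mIPF on non-compact spaces under
five assumptions, among them the closedness of a sum of $\mathrm{L}^1$ spaces and
a uniform bound along the iterations. In this paper, we give a short and
elementary proof of their theorem. It uses only one of the five assumptions,
namely that the problem has a finite value, and it yields convergence in
Kullback--Leibler divergence as well as in total variation. The argument
conditions well-chosen iterates on an event of high probability and then applies
one scalar inequality. As an application, mIPF converges for tree-structured
quadratic costs whenever the marginals have finite entropy and finite second
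moments.
\end{abstract}

\section{Introduction}\label{sec:intro}

Entropic optimal transport is usually computed with the Sinkhorn algorithm
\citep{cuturi2013}, known on general state spaces as \emph{Iterative Proportional
Fitting} (IPF). Its multi-marginal version, mIPF, is used for instance to compute
regularized Wasserstein barycenters \citep{benamou2015}. These schemes also
underlie diffusion-based solvers: Diffusion Schr\"odinger Bridge
\citep{debortoli2021} approximates the IPF iterates, and TreeDSB
\citep{noble2023} approximates the mIPF iterates on a tree.

Such solvers work on $\rset^d$ with a quadratic cost, where the convergence
theory for bounded costs \citep{dimarino2020,carlier2022} does not apply. The
main theoretical result of \citet[Proposition 6]{noble2023} addresses this
setting and states that mIPF converges in total variation. Its proof adapts that
of \citet{ruschendorf1995}. It constructs Schr\"odinger potentials for the
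solution, bounds the potentials of the iterates by means of a theorem on closed
sums of Banach spaces, and then passes to the limit by uniform integrability.

\paragraph{Motivations and contributions.}
We show that none of these three stages is needed. Beyond the classical entropy
identity for mIPF (Lemma~\ref{lem:identity}), our proof consists of one
conditioning step (Lemma~\ref{lem:conditioning}) and one scalar inequality. It
relies only on the textbook properties of divergences listed in
Appendix~\ref{app:background}. The resulting statement,
Theorem~\ref{thm:main}, is also stronger, since four of the five assumptions
disappear.

\paragraph{Notation.}
Let $\msx=(\rset^d)^{\ell+1}$, with points $x=(x_0,\dots,x_\ell)$, and let
$\Pm(\msx)$ be the set of its Borel probability measures. The $i$-th marginal of
$\pi\in\Pm(\msx)$ is $\pi_i$, and $f\pi$ is the measure with density $f$ with
respect to $\pi$. For probability measures $\alpha,\beta$ on the same space,
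$\KL(\alpha|\beta)=\int\log(\rmd\alpha/\rmd\beta)\,\rmd\alpha$ if
$\alpha\ll\beta$, and $\KL(\alpha|\beta)=+\infty$ otherwise. If $p,q$ are their
densities with respect to a common measure $\lambda$, the total variation and
Hellinger distances are
\[
\textstyle
\|\alpha-\beta\|_\TV=\frac12\int|p-q|\,\rmd\lambda,
\qquad
\dH(\alpha,\beta)=\|\sqrt p-\sqrt q\|_{\mathrm{L}^2(\lambda)} .
\]

\section{Background and setting}\label{sec:background}

\paragraph{Multi-marginal Schr\"odinger bridge.}
Fix a reference measure $\pi^0\in\Pm(\msx)$, a set of indices
$\mss=\{i_0,\dots,i_{K-1}\}\subset\{0,\dots,\ell\}$, and probability measures
$\{\mu_i\}_{i\in\mss}$ on $\rset^d$. Write
$\Pm_\mss=\{\pi\in\Pm(\msx):\pi_i=\mu_i\text{ for all }i\in\mss\}$. The problem is
to find
\begin{equation}\label{eq:msb}\tag{static-mSB}
\pi^\star=\argmin\{\KL(\pi|\pi^0):\pi\in\Pm_\mss\}.
\end{equation}

\paragraph{Iterative Proportional Fitting.}
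For $n\geq1$, let $j(n)=i_{(n-1)\bmod K}$ be the index treated at step $n$.
Starting from $\pi^0$, the iterates are
\begin{equation}\label{eq:mipf}\tag{mIPF}
\pi^n=\argmin\{\KL(\pi|\pi^{n-1}):\pi\in\Pm(\msx),\ \pi_{j(n)}=\mu_{j(n)}\}.
\end{equation}
The enumeration of $\mss$ is arbitrary. In particular, this covers the variant in
the appendix of \citet{noble2023}, where the reference measure is first fitted to
$\mu_{i_{K-1}}$.

\section{Convergence of mIPF}\label{sec:convergence}

Our only assumption is that \eqref{eq:msb} has a finite value.

\begin{assumption}
There exists $\pi\in\Pm_\mss$ with $\KL(\pi|\pi^0)<\infty$.
\end{assumption}

\begin{theorem}\label{thm:main}
Assume \textup{\textbf{A1}}. Then \eqref{eq:msb} has a unique solution
$\pi^\star$, the sequence \eqref{eq:mipf} is well defined, and
\[
\lim_{n\to\infty}\KL(\pi^\star|\pi^n)=0,
\qquad
\lim_{n\to\infty}\|\pi^n-\pi^\star\|_\TV=0 .
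\]
\end{theorem}

Theorem~\ref{thm:main} contains \citet[Proposition 6]{noble2023}, which asserts
the second limit under \textbf{A1} and the following four conditions:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\pi^0\ll\bigotimes_{i=0}^\ell\nu_i$ for some measures $\nu_i$ such that
$\mu_i\ll\nu_i$ for $i\in\mss$;
\item $\pi^0$ is equivalent to a product measure belonging to $\Pm_\mss$;
\item $\bigoplus_{i\in\mss}\mathrm{L}^1(\mu_i)$ is closed in
$\mathrm{L}^1(\pi^\star)$;
\item $\exp(\psi^q_{i_k}-\psi^{q+1}_{i_k})$ is bounded uniformly in $q\in\nset$
and $k\leq K-2$, where $\psi^q_i$ is the potential accumulated on coordinate $i$
after $q$ cycles.
\end{enumerate}

The full proof is in Appendix~\ref{app:main}, and the idea is as follows. Step
$m$ lowers the divergence from $\pi^\star$ to the iterate by exactly
$a_m=\KL(\pi^m|\pi^{m-1})$. We must therefore show that $s=\sum_m a_m$ is at
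least $\KL(\pi^\star|\pi^0)$, and it suffices to find almost feasible measures
whose divergence from $\pi^0$ is at most about $s$. Now
$\log(\rmd\pi^n/\rmd\pi^0)$ is a sum of $n$ increments, each a function of one
coordinate, and the $m$-th has integral $a_m$ under the prescribed marginal. We
can thus afford an error $o(1/n)$ per increment. Since $\sum_m a_m$ converges, the
squared Hellinger errors of the marginals of $\pi^n$ are indeed $o(1/n)$ along a
subsequence. Discarding the small region where some marginal is too large lets us
apply this estimate to unbounded increments.

\section{Application to Wasserstein barycenters}\label{sec:barycenter}

Consider a tree on the vertices $\{0,\dots,\ell\}$, with set of leaves $\mss$ and
edge weights $w_{v,v'}>0$. Let $\mathsf{E}_r$ be its set of edges, directed away
from a root $r$. For $\varepsilon>0$, the reference measure behind TreeDSB is
\begin{equation}\label{eq:tree}
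\textstyle
\pi^0=\pi^0_r\bigotimes_{(v,v')\in\mathsf{E}_r}\pi^0_{v'|v},
\qquad
\pi^0_{v'|v}(\cdot|x_v)=\mathrm{N}\big(x_v,\tfrac{\varepsilon}{2w_{v,v'}}\mathrm{I}_d\big),
\end{equation}
where we take $\pi^0_r=\mu_r$ if $r\in\mss$, and $\pi^0_r$ a non-degenerate
Gaussian measure otherwise.

\begin{corollary}\label{cor:tree}
Let $\pi^0$ be given by \eqref{eq:tree}. Assume that each $\mu_i$ has a finite
second moment and a Lebesgue density $p_i$ with $\log p_i\in\mathrm{L}^1(\mu_i)$.
Then the conclusions of Theorem~\ref{thm:main} hold. In particular,
$\|\pi^n_v-\pi^\star_v\|_\TV\to0$ at every vertex $v$.
\end{corollary}

For a star-shaped tree, the limit at the central vertex is the measure that
\citet[Proposition 7]{noble2023} identify as a regularized Wasserstein barycenter.
The hypotheses of Corollary~\ref{cor:tree} bear on the data alone, whereas (iii)
and (iv) involve the unknown solution and the whole sequence of iterates.

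\section{Related work}\label{sec:related}

\paragraph{Two marginals.}
\citet{ruschendorf1995} proved the convergence of IPF for densities under
regularity conditions, of which (iii) and (iv) are multi-marginal versions.
\citet{nutz2023} treat continuous costs with an exponential moment. Recently,
\citet{brannan2027} covered integrable costs with an integrable separable lower
bound, using the monotonicity of the entropic transforms to obtain uniform
integrability. They also prove the convergence of the potentials, which we do not
address.

\paragraph{Several marginals.}
Finite state spaces were settled by \citet{csiszar1975}, and bounded costs by
\citet{dimarino2020} and \citet{carlier2022}. \citet{bhattacharya2006} studies a
modified scheme for convex constraints under a uniform integrability condition.
Besides \citet{noble2023}, the closest results concern push-forward constraints.
\citet[Theorem 2.2]{shi2026} reach the conclusion of Theorem~\ref{thm:main} by
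assuming, in addition to \textbf{A1}, that the reweighting factors are uniformly
bounded and that the potentials are uniformly integrable. The corrected theorem of
\citet{jiang2026} assumes an asymptotic entropy-consistency condition on the
iterates. We know of no earlier proof under \textbf{A1} alone, even for $K=2$.

\paragraph{Origin of the ingredients.}
Lemma~\ref{lem:identity} goes back to \citet{csiszar1975}, and the final appeal to
lower semicontinuity is the same as in \citet{ruschendorf1995} and
\citet{noble2023}. Selecting good iterations by comparing a convergent series with
the harmonic series is the device used by \citet{boyle1986} for cyclic projections
in Hilbert space. Removing mass from a coupling until its marginals are dominated
by the targets is reminiscent of the rounding procedure of \citet{altschuler2017}.
What we add is Lemma~\ref{lem:conditioning} and its combination with
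\eqref{eq:scalar}, which together make the Boyle--Dykstra device work for relative
entropy.

\section{Discussion}\label{sec:discussion}

We have shown that mIPF converges as soon as the Schr\"odinger bridge problem has
a finite value. The proof never uses the product structure of $\msx$. It applies
word for word when $\msx$ is Polish and the coordinates are replaced by finitely
many continuous maps into Polish spaces, which includes overlapping marginals. It
gives no rate of convergence, and it concerns the exact iterates rather than their
neural approximations. Both questions are natural directions for further work.

\appendix

\section*{Appendix organization}

Appendix~\ref{app:background} states the three standard facts that we use.
Appendix~\ref{app:proofs} proves Theorem~\ref{thm:main} and
Corollary~\ref{cor:tree}.

\section{Background on divergences}\label{app:background}

Let $\alpha,\beta\in\Pm(\msx)$.
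\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item\label{f:compare}
$\|\alpha-\beta\|_\TV\leq\dH(\alpha,\beta)\leq\KL(\alpha|\beta)^{1/2}$. These
follow from the Cauchy--Schwarz inequality and from $\log t\leq 2(\sqrt t-1)$,
respectively.
\item\label{f:marginal}
$\KL(\alpha_i|\beta_i)\leq\KL(\alpha|\beta)$ and
$\dH(\alpha_i,\beta_i)\leq\dH(\alpha,\beta)$ for every $i$, by Jensen's
inequality.
\item\label{f:compact}
For every $c<\infty$, the set $\{\pi\in\Pm(\msx):\KL(\pi|\beta)\leq c\}$ is
compact for the (metrizable) topology of weak convergence
\citep[Lemma 1.4.3]{dupuis1997}.
\end{enumerate}

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Section~\ref{sec:convergence}}\label{app:main}

Assume \textbf{A1}. Since $\Pm_\mss$ is weakly closed, \eqref{eq:msb} has a
minimizer by \ref{f:compact}. We fix one and call it $\pi^\star$. We begin with
the classical description of the iterates.

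\begin{lemma}\label{lem:identity}
The sequence \eqref{eq:mipf} is well defined. For $n\geq1$ and $i=j(n)$, we have
$\pi^n=\rme^{g_n(x_i)}\pi^{n-1}$, where $g_n\in\mathrm{L}^1(\mu_i)$ takes values
in $[-\infty,\infty)$ and satisfies
\begin{equation}\label{eq:increment}
\int g_n\,\rmd\mu_i=\KL(\pi^n|\pi^{n-1})=:a_n,
\qquad
\int\rme^{-g_n}\,\rmd\mu_i\leq1 .
\end{equation}
Moreover,
\begin{equation}\label{eq:identity}
\KL(\pi^\star|\pi^n)=\KL(\pi^\star|\pi^0)-\sum_{m=1}^n a_m .
\end{equation}
\end{lemma}

\begin{proof}
Suppose inductively that $\pi^{n-1}$ is defined and that
$\KL(\pi^\star|\pi^{n-1})<\infty$. By \ref{f:marginal},
$\KL(\mu_i|\pi^{n-1}_i)<\infty$, so $g_n=\log(\rmd\mu_i/\rmd\pi^{n-1}_i)$ belongs
to $\mathrm{L}^1(\mu_i)$. Also,
$\int\rme^{-g_n}\rmd\mu_i=\pi^{n-1}_i(g_n>-\infty)\leq1$. The measure
$\tilde\pi=\rme^{g_n(x_i)}\pi^{n-1}$ has $i$-th marginal $\mu_i$. Any
$\pi\ll\pi^{n-1}$ with $\pi_i=\mu_i$ gives no mass to $\{g_n(x_i)=-\infty\}$, so
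$\pi\ll\tilde\pi$ and
\[
\KL(\pi|\pi^{n-1})=\KL(\pi|\tilde\pi)+\int g_n\,\rmd\mu_i .
\]
Hence $\tilde\pi$ is the unique minimizer in \eqref{eq:mipf}. Taking
$\pi=\tilde\pi$ completes \eqref{eq:increment}, and taking $\pi=\pi^\star$ gives
\eqref{eq:identity} and continues the induction.
\end{proof}

By \eqref{eq:identity}, the sum $s=\sum_{m\geq1}a_m$ is finite. We now use this
to build measures whose marginals are very close to the prescribed ones.

\begin{lemma}\label{lem:conditioning}
Let $\eta\in(0,1)$. There are an infinite set $\msn\subset\nset$ and Borel sets
$(\msa_n)_{n\in\msn}$ such that, as $n\to\infty$ in $\msn$, we have
$\pi^n(\msa_n)\to1$ and the conditioned measures $\rho^n=\pi^n(\cdot\,|\msa_n)$
satisfy, for all $i\in\mss$,
\[
\rho^n_i=(1+u^n_i)\mu_i,
\qquad
-1\leq u^n_i\leq\eta,
\qquad
\|u^n_i\|^2_{\mathrm{L}^2(\mu_i)}=o(1/n).
\]
\end{lemma}

\begin{proof}
Let $h_n=\max_{i\in\mss}\dH(\pi^n_i,\mu_i)$. Each constraint holds exactly for one
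of $\pi^{n+1},\dots,\pi^{n+K}$. By \ref{f:marginal}, the triangle inequality and
\ref{f:compare},
\[
h_n\leq\sqrt{a_{n+1}}+\dots+\sqrt{a_{n+K}},
\qquad\text{and so}\qquad
\sum_n h_n^2\leq K^2s<\infty .
\]
Since $\sum_n1/n$ diverges, $h_n^2=o(1/n)$ along some infinite set $\msn$. From
now on, $n\in\msn$.

By \eqref{eq:identity}, $\pi^\star\ll\pi^n$, so the densities
$f^n_i=\rmd\mu_i/\rmd\pi^n_i$ exist. Put $\theta=(1+\eta)^{-1/2}<1$ and
\[
\msa_n=\{x\in\msx: f^n_i(x_i)\geq\theta\text{ for all }i\in\mss\}.
\]
As $\int(1-\sqrt{f^n_i})^2\,\rmd\pi^n_i\leq h_n^2$, Markov's inequality gives
\[
1-\pi^n(\msa_n)\leq K(1-\sqrt\theta)^{-2}h_n^2=o(1/n).
\]
After removing finitely many elements of $\msn$, we have
$\pi^n(\msa_n)\geq\theta$. Then, for every Borel set $\msb\subset\rset^d$,
\[
\rho^n_i(\msb)\leq\theta^{-1}\pi^n_i(\msb\cap\{f^n_i\geq\theta\})
\leq\theta^{-2}\mu_i(\msb)=(1+\eta)\mu_i(\msb).
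\]
Thus $\rho^n_i=(1+u^n_i)\mu_i$ with $-1\leq u^n_i\leq\eta$. Finally,
$|u|\leq3|\sqrt{1+u}-1|$ for $|u|\leq1$, and
$\KL(\rho^n|\pi^n)=-\log\pi^n(\msa_n)=o(1/n)$. Using the triangle inequality,
\ref{f:marginal} and \ref{f:compare} again,
\[
\|u^n_i\|_{\mathrm{L}^2(\mu_i)}\leq3\,\dH(\rho^n_i,\mu_i)
\leq3\big(\KL(\rho^n|\pi^n)^{1/2}+h_n\big)=o(n^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eta\in(0,1)$. For all real numbers $g$ and $u$ with $u\leq\eta$,
\begin{equation}\label{eq:scalar}
ug\leq\eta(\rme^{-g}-1+g)+u^2/\eta .
\end{equation}
Indeed, for $t=1-u/\eta\geq0$, Young's inequality and $t\log t\leq t(t-1)$ give
\[
-tg\leq\rme^{-g}+t\log t-t\leq\rme^{-g}-1+(1-t)^2 ,
\]
and \eqref{eq:scalar} follows on adding $g$ and multiplying by $\eta$.

Take $\msn$, $\msa_n$, $\rho^n$ and $u^n_i$ from Lemma~\ref{lem:conditioning}.
Let $n\in\msn$, $m\geq1$ and $i=j(m)$. Since $\rho^n_i\leq2\mu_i$, the function
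$g_m$ is $\rho^n_i$-integrable. By \eqref{eq:scalar} and \eqref{eq:increment},
\[
\int g_m\,\rmd\rho^n_i=a_m+\int u^n_ig_m\,\rmd\mu_i
\leq(1+\eta)a_m+\eta^{-1}\|u^n_i\|^2_{\mathrm{L}^2(\mu_i)} .
\]
The density of $\rho^n$ with respect to $\pi^0$ is
$\pi^n(\msa_n)^{-1}\mathbf{1}_{\msa_n}(x)\exp[\sum_{m=1}^ng_m(x_{j(m)})]$.
Summing over $m\leq n$, we obtain, as $n\to\infty$ in $\msn$,
\[
\KL(\rho^n|\pi^0)
\leq-\log\pi^n(\msa_n)+(1+\eta)s
+\frac n\eta\max_{i\in\mss}\|u^n_i\|^2_{\mathrm{L}^2(\mu_i)}
=(1+\eta)s+o(1).
\]
By \ref{f:compact}, a subsequence of $(\rho^n)_{n\in\msn}$ converges weakly to
some $\rho$ with $\KL(\rho|\pi^0)\leq(1+\eta)s$. Since $u^n_i\to0$ in
$\mathrm{L}^2(\mu_i)$ for all $i\in\mss$, we have $\rho\in\Pm_\mss$. The
minimality of $\pi^\star$ then gives $\KL(\pi^\star|\pi^0)\leq(1+\eta)s$.

Letting $\eta\to0$ yields $\KL(\pi^\star|\pi^0)\leq s$. By \eqref{eq:identity},
$\KL(\pi^\star|\pi^n)\to0$ along the whole sequence, and
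$\|\pi^n-\pi^\star\|_\TV\to0$ by \ref{f:compare}. This holds for every minimizer
$\pi^\star$, so the minimizer is unique.
\end{proof}

\subsection{Proof of Section~\ref{sec:barycenter}}

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
We check \textbf{A1} with a product measure, as in
\citet[Appendix D.2]{noble2023}. Let $\pi\in\Pm_\mss$ be the product measure whose
factors are $\mu_i$ at each leaf $i$, $\pi^0_r$ at the root, and the standard
Gaussian measure elsewhere. Write $p_v$ for the Lebesgue density of $\pi_v$. Then
$\pi\ll\pi^0$ and, for some constant $C$,
\[
\log\frac{\rmd\pi}{\rmd\pi^0}(x)
=C+\sum_{(v,v')\in\mathsf{E}_r}
\Big(\log p_{v'}(x_{v'})+\frac{w_{v,v'}}{\varepsilon}\|x_v-x_{v'}\|^2\Big).
\]
Every term is $\pi$-integrable, so \textbf{A1} holds and Theorem~\ref{thm:main}
applies.
\end{proof}

\end{document}
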